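# Compressive Illumination at Linear Sparsity: A Deterministic Multitone Chirp and Two Logarithmic Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a MIMO radar that transmits multitone linear frequency modulated (LFM) waveforms and samples the stretch-processed echoes uniformly below the Nyquist rate. Targets lie on a range–angle grid with $N$ range bins. For a fixed array and a fixed target density, we construct in deterministic polynomial time a waveform with $O(\log^2N)$ tones of equal amplitude. With it, basis pursuit recovers every scene of that density, stably in $\ell_1$, from a number of samples proportional to the number of targets. The pulse is $O(\log N)$ times as long as the range swath, and its tones alias to $O(\log N)$ frequencies.

Both orders are optimal when each receiver takes at most $N/2$ samples. If the sampling period is a whole number of range bins, no waveform lasting $o(\log N)$ swaths has this guarantee, whatever the decoder. Neither does any multitone chirp with polynomially bounded amplitudes and $o(\log N)$ aliased frequencies. We also show that the tone grid and pulse length used by Sugavanam, Baskar and Ertin cannot reach linear sparsity at a fixed integer undersampling factor, however many tones are used.

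## I. Introduction

The range resolution of a radar is set by its bandwidth $B$, and a conventional digital receiver samples at a rate proportional to $B$. A range swath of duration $t_u$ has $N=Bt_u$ resolution cells, of which only $K$ may be occupied. Compressive radar aims to recover the scene from a number of samples $M$ governed by $K$. A practical design should also have a waveform that is cheap to generate and a converter with a uniform clock.

Compressive illumination, analyzed by Sugavanam, Baskar and Ertin [1], [2], meets both hardware requirements. An LFM pulse is modulated by a set of tones, and the echo is mixed with the unmodulated chirp and sampled uniformly. The simulations in [1] use ten or twenty tones. Its support recovery theorem, however, takes a total number of tones of order $N$, applies to random scenes, and loses a factor $\log^2N$ in sparsity. This leaves open whether a few tones can give a guarantee for all scenes with $M$ proportional to $K$.

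Other waveforms have not settled this question. For random codes and prescribed sample times, the restricted isometry property (RIP) is known with extra logarithmic factors [3]–[5]. With random sample times, the optimal count $K\log(N/K)$ is known for $K\lesssim\sqrt{N/\log N}$ [6]. For deterministic waveforms such as the Alltop sequence [7], coherence guarantees recovery of all scenes only for $K\lesssim\sqrt M$. Explicit RIP matrices have recently reached $K=M^{2/3-o(1)}$ [8]. Lossless expanders give explicit matrices at linear sparsity [9], [10], but transmitting such a matrix row by row takes a pulse $M$ swaths long, with no tone structure.

We prove three results.

1. A deterministic multitone chirp recovers all scenes of linear sparsity. For a fixed array and density it uses $O(\log^2N)$ tones, $O(\log N)$ aliased frequencies and a pulse of length $O(t_u\log N)$.
2. If $M\le N/2$ and the sampling period is a whole number of bins, every waveform with this guarantee needs a pulse of length $\Omega(t_u\log N)$. This includes every realization of a random code.
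3. If $M\le N/2$, every multitone chirp with this guarantee and polynomially bounded amplitudes needs $\Omega(\log N)$ aliased frequencies.

**Table I. Sufficient conditions for one transmitter and one receiver, up to constants.**

| Waveform | Sample times | Scenes | Samples $M$ | Tones |
|---|---|---|---|---|
| Random code [3], [4] | Prescribed | All | $K\log^2K\log N$ | – |
| Random code [6] | Random | All, $K\lesssim\sqrt{N/\log N}$ | $K\log(N/K)$ | – |
| Alltop sequence [7] | Uniform | All | $K^2$ | – |
| Random multitone chirp [1] | Uniform | Random | $K\log^2N$ | $N$ |
| Deterministic chirp (Theorem 1) | Uniform | All, $K=\rho N$, $N\ge N_0(\rho)$ | $K\log^2(1/\rho)$ | $\rho^{-O(1)}\log^2N$ |

Several tools come from other fields. The construction uses Tanner's local constraints on an expander [11], [12], applied over the reals in [13]. Expanders with a large cyclic symmetry, and their use in quasi-cyclic codes, appear in [14]–[16]. The pulse-length bound follows the idea of Bourgain's observation that a dense set of Walsh characters spans a concentrated function (see [17]). The tone bound uses the slow growth of abelian Cayley graphs, as in [18]. The new steps are an exact realization of a quasi-cyclic Tanner matrix by a chirp, and a construction of exact, concentrated null vectors for an arbitrary decimated Toeplitz matrix.

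Section II gives the model, Section III states the results, and Section IV contains the proofs.

## II. System model

### A. System setup

Write $\mathsf e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $[n]=\{0,\dots,n-1\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

Time is measured in units of $1/B$, so $t_u=N$. We use the array of [1], with $N_T$ transmitters and $N_R$ receivers. The scene $x(m,v)$ is indexed by a delay $m\in[N]$ and an angle $v\in[N_TN_R]$. Each receiver takes $M$ samples with period $W$, and the pulse length is $\tau=WM$. The transmitter starts one swath early, so all echoes cover the sampling window.

If transmitter $i\in[N_T]$ sends $s_i$, then sample $n\in[M]$ at receiver $l\in[N_R]$ is

$$
y_l(n)=\frac1{\sqrt{N_TN_RM}}\sum_{m,v}x(m,v)\,\mathsf e\Big(\frac{lv}{N_R}\Big)\sum_i\mathsf e\Big(\frac{iv}{N_TN_R}\Big)s_i(Wn-m)+w_l(n).\tag{1}
$$

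We abbreviate this as $y=\mathcal Ax+w$. Stretch processing multiplies each sample by a known unimodular number, so it is omitted from (1).

A *multitone chirp* is a family of waveforms

$$
s_i(t)=\mathsf e(\kappa t^2/2)\sum_{q=1}^{N_c}c_{i,q}\,\mathsf e(f_qt).\tag{2}
$$

Amplitudes may vanish, so the transmitters may use different tones. Put $\|\mathbf c\|_1=\sum_{i,q}|c_{i,q}|$. The number $L\le N_c$ of *aliased frequencies* is the number of distinct values of $Wf_q$ modulo 1. The design of [1] takes $\kappa=1/(WN)$, tones $f_q\in N^{-1}\mathbb Z$, and an integer $\tau/t_u$ coprime to $M$.

Write $v=v_0+N_Rv_1$ with $v_0\in[N_R]$ and $v_1\in[N_T]$, and call $v_0$ the *angle class*. Let $x^{(v_0)}$ be the part of $x$ in that class. A discrete Fourier transform (DFT) across the receivers gives

$$
\|\mathcal Ax\|_2^2=\sum_{v_0}\|A_{v_0}x^{(v_0)}\|_2^2,\qquad
A_{v_0}(n;m,v_1)=\frac1{\sqrt{N_TM}}\sum_i\mathsf e\Big(\frac{i(v_1+\theta)}{N_T}\Big)s_i(Wn-m),\tag{3}
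$$

where $\theta=v_0/N_R$. For a *broadside* scene, meaning one supported on $v=0$, the system reduces to the $M\times N$ matrix

$$
A(n,m)=M^{-1/2}s(Wn-m),\qquad s=N_T^{-1/2}\sum_is_i.\tag{4}
$$

### B. Target model

Positions on the grid, amplitudes and phases are arbitrary. We call a scene *$K$-sparse* if it has at most $K$ targets in each angle class. This includes every scene with $K$ targets in total, and some with $N_RK$ targets. Let $\sigma_K(x)$ be the $\ell_1$ distance from $x$ to the $K$-sparse scenes.

### C. Problem statement

A decoder receives $y$ and a noise bound $\eta\ge0$. We ask that its output satisfy

$$
\|\hat x-x\|_1\le C_0\big(\sigma_K(x)+\sqrt{N_RK}\,\eta\big)\quad\text{for all }x,\ \eta\text{ and }\|w\|_2\le\eta.\tag{5}
$$

For one receiver this is the usual $\ell_1$ guarantee of a Gaussian matrix, and it follows from the RIP [19, Thm. 6.12]. Our positive result uses basis pursuit, which minimizes $\|z\|_1$ subject to $\|\mathcal Az-y\|_2\le\eta$. The lower bounds apply to every decoder.

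## III. Recovery guarantees

**Theorem 1 (construction).** *Let $0<\rho\le1/2$, $N\ge N_0(\rho)$ and $K=\lfloor\rho N_TN\rfloor$. There are integers $W,M$ and a multitone chirp with $f_q\in[0,1)$ and $|c_{i,q}|=N_c^{-1/2}$ such that*

$$
M\le CK\log^2(1/\rho),\qquad \max\{\tau/t_u,\,L\}\le N_T\rho^{-C}\log N,\qquad N_c\le N_T\rho^{-C}\log^2N.
$$

*For every $N_R$, basis pursuit satisfies (5) with an absolute constant $C_0$. The waveforms have unit power, in the sense that $\sum_{n\in[M]}|s_i(Wn-m)|^2=M$ for all $i$ and $m$. For fixed $\rho$ and $N_T$, they can be computed deterministically in time polynomial in $N$.*

**Theorem 2 (pulse length).** *Let $N\ge2M\ge4$, let $W$ be a positive integer, and let the waveforms be arbitrary. Put*

$$
\varepsilon=C\,(W/\log M)^c.
$$

*There are a nonzero broadside scene $h$ and a set $S$ such that*

$$
\mathcal Ah=0,\qquad |S|\le\varepsilon M,\qquad \|h_{S^c}\|_1\le\varepsilon\|h\|_1.
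$$

If $\varepsilon<1/2$, basis pursuit therefore fails on the noiseless scene $h_S$, because $-h_{S^c}$ gives the same data and has smaller $\ell_1$ norm.

**Corollary 1 (the tone grid of [1]).** *Let $N=RM$ with integers $R,M\ge2$. Suppose that $\tau/t_u$ is an integer coprime to $M$, that $\kappa=1/(WN)$, and that all $f_q\in N^{-1}\mathbb Z$. Then Theorem 2 holds with $\varepsilon=C(R/\log M)^c$, for every choice of tones and amplitudes.*

**Theorem 3 (number of tones).** *Let $N\ge2M$. Consider a multitone chirp with any chirp rate, any real sampling period and $L\ge1$ aliased frequencies. For every integer $T\ge1$ there is a nonzero broadside scene $h$ with at most $C^LT$ targets such that*

$$
\|\mathcal Ah\|_2\le2^{-T}N\,\|\mathbf c\|_1\|h\|_1.
$$

**Corollary 2 (optimal orders).** *Fix $N_T$, $N_R$ and constants $C_0,\gamma,a>0$. There is $c'>0$ such that the following holds for large $N$. Suppose that $M\le N/2$, that $K\ge\gamma N$, and that some decoder satisfies (5).*

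*(i) If $W$ is an integer, then $\tau/t_u\ge c'\log N$.*

*(ii) If the waveform is a multitone chirp with $\|\mathbf c\|_1\le N^a$, then $L\ge c'\log N$.*

*For small enough $\gamma=\gamma(N_T)$ and the constant $C_0$ of Theorem 1, one system attains both bounds up to constant factors.*

### A. Discussion

*Theoretical considerations.* Any scheme satisfying (5) needs $M$ of order at least $K\log(1/\rho)$ [20]. Theorem 1 is within a factor $\log(1/\rho)$ of this bound, and that factor does not grow with $N$. Its error bound is in $\ell_1$, and we do not claim the RIP.

Theorem 2 of [1] states that the RIP holds with $M$ of order $\delta^{-2}K\log(N_TN_RN/K)$. With $N_T=N_R=1$ and $N=2M$, this would give (5) at linear sparsity, which Corollary 1 rules out. The discrepancy arises in Lemma 5 of [1], where the entropy integral omits a factor $\sqrt K$ coming from the covering number. This does not concern the theorem of [1] on random scenes. The proof of Corollary 1 shows that, on this tone grid, a long pulse is equivalent to a pulse one swath long.

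*Hardware considerations.* The receiver is the stretch processor and uniform converter of [1]. At the transmitter, the tones leave the grid $N^{-1}\mathbb Z$, and all antennas use the same frequencies with different signs. For fixed $\rho$ and $N_T$, the waveform (9) below consists of $O(\log N)$ oscillators, each multiplied by a periodic gate. It is specified by $O(\log^2N)$ bits. The constants in the proofs are large, so the results describe scaling laws and do not give a design for small $N$.

Delays off the grid can be handled by pulse shaping. Transmit $\sum_{u\in\mathbb Z}s_i(u)g(t-u)$, where $g$ is supported on an interval of length $b$. A target at a real delay $t_0$ then gives exactly the data of the grid scene $m\mapsto g(m-t_0)$, provided that this scene lies inside the swath. Without noise, Theorem 1 thus returns the shaped range profile of any $K/(b+1)$ targets per class with angles on the grid. No separation in range is needed.

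## IV. Proofs

### A. The construction

Let $\Delta$ be the constant of Lemma 5 in the Appendix, and let $D_0$ be the least perfect square that is at least $C\log(2N)$. Set

$$
k=2\lceil\tfrac12\log_2(1/\rho)\rceil,\quad D=\Delta^k,\quad\mu=\lceil32\rho DN_T\rceil,\quad J=\lceil C\mu\log(1/\rho)\rceil,
$$

$$
W=D_0D,\quad p=kD_0J,\quad\ell=\lceil N/W\rceil,\quad N'=W\ell,\quad M=p\ell.\tag{6}
$$

Since $D\ge2^k\ge1/\rho$, we have $\mu\le33\rho DN_T$. Choose $N_0(\rho)$ so that $W\le N$, which gives $N\le N'\le2N$. We work with $N'$ delay bins and discard the extra columns at the end.

Lemma 5 supplies permutations $\pi_0,\dots,\pi_{\Delta-1}$ of $V=\mathbb Z_\ell\times[D_0]$. Write a delay as $m=r+Wj$ with $r\in[W]$ and $j\in[\ell]$, and identify $r$ with a pair $(o,\alpha)\in[D_0]\times[\Delta]^k$. Associate with $m$ the walk that starts at $(j,o)$ and applies $\pi_{\alpha_1},\dots,\pi_{\alpha_k}$ in turn. The permutations commute with translations of $\mathbb Z_\ell$, so after $g$ steps the walk is at

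$$
(j+a_{g,r}\bmod\ell,\ o_{g,r}),\tag{7}
$$

where $a_{g,r}\in[\ell]$ and $o_{g,r}\in[D_0]$ do not depend on $j$.

Fix an angle class, and call the pairs $(m,v_1)$ its *unknowns*. For $1\le g\le k$ and $u\in V$, the *cell* $(g,u)$ consists of the unknowns whose walk is at $u$ after $g$ steps. Each unknown lies in exactly $k$ cells. Because the steps are permutations, each cell contains exactly one unknown for each label $(\alpha,v_1)$.

**Lemma 1.** *Let $S$ be a set of at most $\rho N_TN'$ unknowns. Each element of $S$ can be assigned to at least $k/2$ of its cells so that no cell receives more than $\mu$ elements.*

*Proof.* Let $S'\subseteq S$ be nonempty, and call a cell heavy if it contains more than $\mu$ elements of $S'$. Let $H_g\subseteq V$ index the heavy cells at step $g$. Since $|V|=N'/D$,

$$
\frac{|H_g|}{|V|}\le\vartheta:=\frac{|S'|}{\mu|V|}\le\frac1{32}.
$$

We use the standard hitting estimate for expander walks [21]. Let $P$ be the transition matrix and $U$ the matrix with all entries $1/|V|$. For $n\ge1$ we have $\|P^n-U\|=\|(P-U)^n\|\le1/32$. Hence any submatrix of $P^n$ indexed by $H_g\times H_{g'}$ has norm at most $\vartheta+1/32\le1/16$.

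A uniformly chosen walk is therefore in heavy cells at $k/2+1$ prescribed steps with probability at most $\vartheta\,16^{-k/2}$. There are at most $2^k$ choices of steps. So the number of unknowns with more than $k/2$ heavy cells is at most

$$
2^{-k}\vartheta N_TN'=\frac{2^{-k}DN_T}{\mu}|S'|\le\frac{|S'|}{32}.
$$

Thus some element of $S'$ has at least $k/2$ cells that are not heavy.

Start with $S'=S$. Assign such an element to those cells, remove it from $S'$, and repeat. When a cell first receives an element, it contains at most $\mu$ remaining elements. Everything it ever receives is among them. ∎

For signs $\epsilon_{z,\alpha,i}\in\{\pm1\}$, a number $\theta\in[0,1)$ and a pattern $\omega=(\omega_\alpha)\in\{0,1\}^D$, define the $J\times DN_T$ matrix

$$
G^{\theta,\omega}(z;\alpha,v_1)=\frac{\mathsf e(\omega_\alpha z/J)}{\sqrt{JN_T}}\sum_i\epsilon_{z,\alpha,i}\,\mathsf e\Big(\frac{i(v_1+\theta)}{N_T}\Big).
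$$

**Lemma 2.** *The signs can be chosen so that, for all $\theta$, $\omega$, $u\in\mathbb C^{DN_T}$ and $|I|\le\mu$,*

$$
\|u_I\|_1\le\tfrac16\|u\|_1+\tfrac54\sqrt\mu\,\|G^{\theta,\omega}u\|_2.\tag{8}
$$

*They can be found in time depending only on $\rho$ and $N_T$.*

*Proof.* Choose the signs independently and uniformly, and write $G=G^{\theta,\omega}$. Fix $\theta$, $\omega$ and a unit vector $u$. By Parseval's identity in $v_1$, each $\sqrt J(Gu)_z$ is a Rademacher sum whose coefficient vector has unit norm. These sums are independent across $z$. Bernstein's inequality gives

$$
\Pr\{|\|Gu\|_2^2-1|>1/20\}\le2\exp(-cJ).
$$

Take a union bound over the following choices:

- the at most $(3/\rho)^{81\mu}$ supports of size $\min\{81\mu,DN_T\}$;
- the at most $2^{81\mu}$ restrictions of $\omega$ to a support;
- a $1/4$-net of the unit sphere on that support, with at most $9^{162\mu}$ points;
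- the $63DN_T\le2\mu/\rho$ multiples of $1/(63DN_T)$ in $[0,1)$, as values of $\theta$.

The logarithm of the total count is $O(\mu\log(1/\rho))$, so the union bound succeeds when the constant in $J$ is large. Passing from the net to the sphere at most doubles the error in the quadratic form. Hence some choice of signs gives $0.9<\|Gu\|_2<1.1$ for all $\omega$, all listed $\theta$, and all unit $u$ with at most $81\mu$ nonzero entries. Exhaustive search finds such a choice.

Changing $\theta$ by $\delta$ moves each coefficient vector by at most $2\pi|\delta|$, and so moves $Gu$ by at most $2\pi|\delta|\sqrt{DN_T}$. Therefore $4/5\le\|Gu\|_2\le6/5$ for these $u$ and every $\theta\in[0,1)$.

Now split an arbitrary $u$ into blocks $u^0,u^1,\dots$ of $81\mu$ entries each, in order of decreasing magnitude. Then

$$
\tfrac45\|u^0\|_2\le\|Gu\|_2+\tfrac65\sum_{n\ge1}\|u^n\|_2\le\|Gu\|_2+\frac{6}{5}\cdot\frac{\|u\|_1}{9\sqrt\mu}.
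$$

Since $\|u_I\|_1\le\sqrt\mu\,\|u^0\|_2$, this proves (8). ∎

We now define the waveform. Number the pairs $(g,o)$ by $b_0(g,o)\in[kD_0]$. For $r=(o,\alpha)$, $1\le g\le k$ and $z\in[J]$, put

$$
a=a_{g,r},\qquad b=b_0(g,o_{g,r})+kD_0z\in[p],\qquad\nu=\Big(\frac r{N'}-\frac{b+pa}M\Big)\bmod1.
$$

With the signs of Lemma 2, set

$$
s_i(t)=\frac{\mathsf e\big(t^2/(2WN')\big)}{W\sqrt{kJ}}\sum_{r,g,z}\epsilon_{z,\alpha,i}\,\mathsf e\Big(\frac{ab}M\Big)\sum_{q\in[W]}\mathsf e\Big(\frac{(q+\nu)(t+r)}W\Big).\tag{9}
$$

This has the form (2), with $N_c=W^2kJ$ tones of amplitude $N_c^{-1/2}$, counted with multiplicity. The frequencies $(q+\nu)/W$ lie in $[0,1)$ and alias to $\nu$, so $L\le WkJ$.

**Lemma 3.** *The waveforms (9) have unit power. Moreover, each cell $\mathcal C$ has a pattern $\omega(\mathcal C)$ and a diagonal unitary matrix $\Phi_{\mathcal C}$ such that, for every vector $h$ of unknowns,*

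$$
\|A_{v_0}h\|_2^2=\frac1k\sum_{\mathcal C}\big\|G^{\theta,\omega(\mathcal C)}\Phi_{\mathcal C}h_{\mathcal C}\big\|_2^2.\tag{10}
$$

*Proof.* Take $m=r+Wj$ and $t=Wn-m$. The sum over $q$ in (9) vanishes for every residue other than this $r$. For this $r$ it equals $W\mathsf e(\nu(n-j))$. The chirp factor equals

$$
\mathsf e\Big(\frac{Wn^2}{2N'}-\frac{nr}{N'}-\frac{npj}M+\frac{m^2}{2WN'}\Big).
$$

For each $g$, write $j+a=j'+\omega\ell$ with $j'\in[\ell]$ and $\omega\in\{0,1\}$. The definition of $\nu$ gives

$$
\mathsf e\Big(\nu n-\frac{nr}{N'}-\frac{npj}M\Big)=\mathsf e\Big(-\frac{n(b+pj')}M\Big),
$$

$$
\mathsf e\Big(\frac{ab}M-\nu j\Big)=\mathsf e\Big(\frac{bj'}M\Big)\,\mathsf e\Big(\frac{\omega z}J\Big)\,\mathsf e\Big(\frac{\omega b_0}p+\frac{ja}\ell-\frac{jr}{N'}\Big).
$$

The last factor depends only on $(m,g)$. Hence, for unimodular numbers $\varphi(m,g)$,

$$
\frac{s_i(Wn-m)}{\sqrt M}=\frac1{\sqrt{kJ}}\sum_{g,z}\varphi(m,g)\,\mathsf e\Big(\frac{\omega z}J\Big)\epsilon_{z,\alpha,i}\,\psi_{b,j'}(n),
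$$

where

$$
\psi_{b,j'}(n)=M^{-1/2}\,\mathsf e\Big(\frac{Wn^2}{2N'}+\frac{bj'}M-\frac{n(b+pj')}M\Big).
$$

As $(b,j')$ runs over $[p]\times[\ell]$, the number $b+pj'$ runs once over $[M]$. So the $\psi_{b,j'}$ form an orthonormal basis. The expansion uses $kJ$ distinct basis vectors, which proves the claim on power.

The index $(b,j')$ determines a cell $(g,(j',o'))$ and a row $z$. By (7), delay $m$ contributes to it exactly when the walk of $m$ passes through that cell. Within a cell, $m$ is determined by $\alpha$, and so are $\omega$ and $\varphi(m,g)$. Summing over transmitters as in (3) gives (10). ∎

*Proof of Theorem 1.* The bounds on $M=kJN'/D$, on $\tau/t_u\le2p$, on $L$ and on $N_c$ follow from (6). Lemmas 2 and 5 give the running time.

Fix a class, a vector $h$, and a set $S$ of at most $K$ unknowns. Assign $S$ by Lemma 1. In each cell, apply (8) to $\Phi_{\mathcal C}h_{\mathcal C}$, with $I$ the set assigned to that cell. Sum over the $k|V|$ cells, and use Cauchy–Schwarz and (10):

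$$
\frac k2\|h_S\|_1\le\frac k6\|h\|_1+\frac54k\sqrt{\mu|V|}\,\|A_{v_0}h\|_2.
$$

Here $\mu|V|\le33\rho N_TN'\le132K$. The inequality holds in particular for vectors supported on the original $N$ delays. Summing over classes and using (3), we get

$$
\|h_S\|_1\le\tfrac13\|h\|_1+C\sqrt{N_RK}\,\|\mathcal Ah\|_2\tag{11}
$$

whenever $S$ has at most $K$ elements in each class.

Let $h=\hat x-x$, and let $S$ contain the $K$ largest entries of $x$ in each class. Since $\|\hat x\|_1\le\|x\|_1$, we have $\|h\|_1\le2\|h_S\|_1+2\sigma_K(x)$. Also $\|\mathcal Ah\|_2\le2\eta$. With (11) this gives $\|h\|_1\le6\sigma_K(x)+C\sqrt{N_RK}\,\eta$. ∎

### B. The bound on pulse length

If $\varepsilon\ge1$, Theorem 2 holds with $S=\emptyset$ and any nonzero null vector. By taking $C$ large, we may therefore assume $W\le c_1\log M$ for a small absolute constant $c_1$. In particular, $M$ is large.

In this subsection put $\ell=\lfloor2M/W\rfloor\ge\sqrt M$, and keep only the first $W\ell$ columns of the matrix $A$ in (4). Since $3M/2\le W\ell\le2M$, their null space $\mathcal K$ has dimension at least $W\ell/3$.

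Write $m=r+Wj$ with $r\in[W]$ and $j\in\mathbb Z_\ell$. Frequencies refer to the DFT in $j$. The norms $\|\cdot\|_{L^q}$ and the inner product are normalized by averaging over the $W\ell$ coordinates.

Let $E_\xi$ be multiplication by $\mathsf e(\xi j/\ell)$, let $Z$ be the cyclic shift $(Zh)(m)=h(m-W)$, and put

$$
\Gamma=I+\ell(I-Z).
$$

At frequency $\zeta$, with $|\zeta|\le\ell/2$, the operator $\Gamma$ multiplies by $1+\ell(1-\mathsf e(-\zeta/\ell))$. The second summand has nonnegative real part, so

$$
\max\{1,4|\zeta|\}\le\big|1+\ell(1-\mathsf e(-\zeta/\ell))\big|\le1+2\pi|\zeta|.\tag{12}
$$

The next lemma finds a slowly varying null vector near many frequencies.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. For at least $\ell/5$ values $\xi\in\mathbb Z_\ell$ there is a vector $u_\xi$ such that*

$$
E_\xi u_\xi\in\mathcal K,\qquad\|u_\xi\|_{L^1}=1,\qquad\|\Gamma u_\xi\|_{L^2}\le C_1.
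$$

*Proof.* Let $\mathcal K_0$ consist of those $h\in\mathcal K$ whose last $W$ entries vanish and which satisfy $\sum_ms(-W-m)h(m)=0$. Its codimension in $\mathcal K$ is at most $W+1\le2W$. For $h\in\mathcal K_0$ and $n\in[M]$,

$$
\sqrt M\,(AZh)(n)=\sum_ms(W(n-1)-m)h(m)=0.
$$

Thus $Z\mathcal K_0\subseteq\mathcal K$. Now $Z$ and $E_\xi$ commute up to a scalar, and $\Gamma$ is invertible. Hence

$$
\mathcal V_\xi=\Gamma E_{-\xi}\mathcal K_0
$$

is a subspace of $E_{-\xi}\mathcal K$ of codimension at most $2W$.

Let $\Pi$ be the projection onto the frequencies $0,\dots,23$, and write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$. We have $\sum_\xi E_\xi\Pi E_{-\xi}=24I$. So the numbers $\operatorname{tr}(P_{E_{-\xi}\mathcal K}\Pi)$ have mean at least $8W$, and each is at most $24W$. At least a fifth of them are therefore at least $4W$. For each such $\xi$,

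$$
\operatorname{tr}(P_{\mathcal V_\xi}\Pi)\ge2W.
$$

Fix such a $\xi$. Let $g$ be a circular complex Gaussian vector with covariance $(\ell/24)\Pi$, so that each entry has variance 1. Define

$$
u=\Gamma^{-1}P_{\mathcal V_\xi}g\in E_{-\xi}\mathcal K,\qquad g'=\Gamma^*g.
$$

By (12), $\mathbb E\|u\|_{L^2}^2\le\mathbb E\|\Gamma u\|_{L^2}^2\le1$, and each entry of $g'$ is Gaussian with variance at most $146^2$. Hölder's inequality gives

$$
\frac1{12}\le\mathbb E\|P_{\mathcal V_\xi}g\|_{L^2}^2=\mathbb E\langle u,g'\rangle\le\big(\mathbb E\|u\|_{L^1}\big)^{1/2}\big(\mathbb E\|u\|_{L^2}^2\big)^{1/4}\big(\mathbb E\|g'\|_{L^4}^4\big)^{1/4}.
$$

So $\mathbb E\|u\|_{L^1}\ge c$, while $\mathbb E\|\Gamma u\|_{L^2}\le1$. Some realization has $\|u\|_{L^1}>(c/2)\|\Gamma u\|_{L^2}$. Normalizing it gives $u_\xi$. ∎

*Proof of Theorem 2.* Let $d\ge2$ be an integer, to be chosen below, and put $\lambda=4^{-d}$.

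By (12), deleting the frequencies $|\zeta|>C_1/\lambda$ changes $u_\xi$ by at most $\lambda/4$ in $L^2$. The truncated vectors lie in a ball of radius $C_1$ in a space of complex dimension at most $3C_1W/\lambda$. This ball is covered by at most $(1+8C_1/\lambda)^{6C_1W/\lambda}$ balls of radius $\lambda/4$.

By the pigeonhole principle, there are a set $\Lambda\subseteq\mathbb Z_\ell$ of density $\delta$ and a vector $u$ among the $u_\xi$ such that

$$
\delta\ge\exp(-C_2W16^d),\qquad\|u_\xi-u\|_{L^2}\le4^{-d}\quad(\xi\in\Lambda),
$$

where $C_2$ is absolute.

Let $C_3$ be the constant that Lemma 6 associates with $C_1$. Choose $d$ to be the largest integer with

$$
\max\{4C_2,C_3\}\,W\,32^d\le\log\ell.\tag{13}
$$

If $c_1$ is small, then $d\ge2$. Also $\delta^{2^d}\ge\ell^{-1/4}$ and $\log\ell\ge C_3d$. Apply Lemma 6 to $\Lambda$ and the weight $Y(j)=W^{-1}\sum_r|u(r+Wj)|$, which has mean 1 and mean square at most $C_1^2$. It gives $\xi_0$, $\chi\in\mathbb Z_\ell^d$ and $\Omega\subseteq\mathbb Z_\ell$. Define

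$$
h=\sum_{\beta\in\{0,1\}^d}E_{\xi_0+\beta\cdot\chi}\,u_{\xi_0+\beta\cdot\chi},\qquad h_0=\sum_{\beta\in\{0,1\}^d}E_{\xi_0+\beta\cdot\chi}\,u.
$$

Then $h\in\mathcal K$ and $\|h-h_0\|_{L^1}\le2^d4^{-d}=2^{-d}$. The second sum factors, so that

$$
|h_0(r+Wj)|=|u(r+Wj)|\prod_{n=1}^d|1+\mathsf e(\chi_nj/\ell)|.
$$

Let $S=\{r+Wj:r\in[W],\ j\in\Omega\}$, and let $\varkappa\in[1/2,1)$ be the constant of Lemma 6. That lemma gives

$$
|S|\le2\varkappa^dM,\qquad\|h_0\|_{L^1}\ge\tfrac12,\qquad\|(h_0)_{S^c}\|_{L^1}\le4\varkappa^d\|h_0\|_{L^1}.
$$

The error $2^{-d}$ is at most $\min\{1/2,\,2\varkappa^d\}\,\|h_0\|_{L^1}$. Hence $h\ne0$ and $\|h_{S^c}\|_1\le12\varkappa^d\|h\|_1$.

Finally, the maximality of $d$ in (13) and the bound $\log\ell\ge\frac12\log M$ give $12\varkappa^d\le C(W/\log M)^c$, with $c=\log(1/\varkappa)/\log32$. ∎

*Proof of Corollary 1.* Put $p=\tau/t_u$, so that $W=pR$. Up to unimodular factors on its rows and columns, the matrix (4) has entries

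$$
\mathsf e(-nm/N)\,F(pRn-m),
$$

where $F$ has period $N$. Since $p$ is coprime to $M$, each delay is uniquely of the form $m\equiv r+pRj\pmod N$ with $r\in[R]$ and $j\in[M]$. Define a sequence on $\mathbb Z$ by

$$
\tilde s(Ru-r)=\mathsf e\Big(\frac{pu^2}{2M}-\frac{ur}N\Big)F(pRu-r),\qquad u\in\mathbb Z,\ r\in[R].
$$

The entry above then equals

$$
\mathsf e\Big(-\frac{pn^2}{2M}\Big)\,\mathsf e\Big(-\frac{pj^2}{2M}-\frac{jr}N\Big)\,\tilde s\big(Rn-(r+Rj)\big).
$$

After a permutation of the columns and unimodular scalings, this is a matrix of the form (4) with sampling period $R$. These operations preserve the conclusion of Theorem 2. ∎

### C. The bound on the number of tones

*Proof of Theorem 3.* If $T>M/8$, take a null vector supported on $M+1\le9T$ columns. We may therefore assume $T\le M/8$. Let $M'$ and $b$ be as in Lemma 7.

Let $\nu_1,\dots,\nu_L$ be the aliased frequencies, and put $\theta_m=-\kappa Wm$. Remove the row factor $\mathsf e(\kappa W^2n^2/2)$ from (4). Column $m$ of $\sqrt M\,A$ is then a combination of the sinusoids $\mathsf e(n(\theta_m+\nu_l))$, with coefficients of total modulus at most $\|\mathbf c\|_1$. Replace each sinusoid by its approximation from Lemma 7, and call the resulting matrix $\tilde A$. For every $h$,

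$$
\|(A-\tilde A)h\|_2\le2^{-T}M'\|\mathbf c\|_1\|h\|_1.
$$

Since $M'\le N$, it suffices to find a sparse null vector of $\tilde A$.

Let $X_k\subseteq\mathbb R/\mathbb Z$ be the set of points within $(k+1)/b$ of a sum of $k$ of the $\nu_l$, with repetitions allowed. Its measure satisfies

$$
|X_k|\le(k+1)\binom{k+L}L|X_0|.
$$

At $k=30L$, the factor multiplying $|X_0|$ is at most $(31\cdot93)^L<(4/3)^{30L}$. So there is some $k<30L$ with $|X_{k+1}|<\frac43|X_k|$.

Choose $z\in\mathbb R/\mathbb Z$ uniformly. Let $I_z$ be the set of $m\in[N]$ with $\theta_m\in z+X_k$, and let $O_z$ be the set of $u\in[M']$ with $u/M'\in z+X_{k+1}$. Then

$$
\mathbb E|O_z|=M'|X_{k+1}|<2M|X_k|\le N|X_k|=\mathbb E|I_z|.
$$

Fix $z$ with $|I_z|>|O_z|$. Every point within $1/b$ of $X_k+\nu_l$ lies in $X_{k+1}$. So the columns of $\tilde A$ indexed by $I_z$ lie in the span of the $|O_z|$ sinusoids indexed by $O_z$. Any $|O_z|+1$ of these columns are dependent.

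The set $X_{k+1}$ is a union of at most $\binom{31L}L$ arcs, each of length at most $2(30L+1)/b$. Since $M'/b\le12T$, it follows that $|O_z|+1\le C^LT$. ∎

*Proof of Corollary 2.* By (5), the decoder returns 0 when $y=0$ and $\eta=0$. So every null vector satisfies $\|h\|_1\le C_0\sigma_K(h)$. Any $M+1$ broadside columns are dependent, and hence $M\ge K\ge\gamma N$.

For (i), take $h$ from Theorem 2. If $\varepsilon\le\gamma$, then $|S|\le K$, which forces $C_0\varepsilon\ge1$. Thus $\varepsilon\ge\min\{\gamma,1/C_0\}$, and $W$ is at least a constant times $\log M$. The claim follows from $\tau/t_u=WM/N\ge\gamma W$.

For (ii), take $h$ from Theorem 3 with $T=\lceil(a+3)\log_2N\rceil$. Then $\eta:=\|\mathcal Ah\|_2\le N^{-2}\|h\|_1$. The scenes $h$ and $0$ are both consistent with $y=0$ at this noise level. If $h$ were $K$-sparse, (5) would give

$$
\|h\|_1\le2C_0\sqrt{N_RK}\,N^{-2}\|h\|_1,
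$$

which is false for large $N$. So $C^LT>K\ge\gamma N$, which proves (ii).

For the last statement, take $\rho$ in Theorem 1 small enough that $M\le N/2$. That waveform has $\|\mathbf c\|_1=N_T\sqrt{N_c}=O(\log N)$. ∎

## V. Conclusion

A stretch processor with a uniform low-rate converter can recover every grid scene of a small fixed density from a deterministic chirp with polylogarithmically many tones. Under the conditions of Corollary 2, the least pulse length, measured in swaths, and the least number of aliased frequencies are both of order $\log N$.

Three questions remain open. The least number of transmitted tones lies between orders $\log N$ and $\log^2N$. The sample count in Theorem 1 exceeds the lower bound by a factor $\log(1/\rho)$. Finally, Theorem 2 does not cover sampling periods that are not whole numbers of range bins.

## Appendix: Additional lemmas

The first lemma is a zig-zag product [22] of an Alon–Roichman graph [18] with a constant-degree expander.

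**Lemma 5.** *There are absolute constants $\Delta\ge2$ and $C$ with the following property. Let $D_0\ge C\log(2\ell)$ be a perfect square. In time polynomial in $\ell D_0$, one can compute $\Delta$ permutations of $V=\mathbb Z_\ell\times[D_0]$ that commute with translations of $\mathbb Z_\ell$ and whose average $P$ satisfies $\|P-U\|\le1/32$. Here $U$ has all entries $1/|V|$.*

*Proof.* Hoeffding's inequality gives elements $g_o\in\mathbb Z_\ell$, for $o\in[D_0]$, such that

$$
\Big|D_0^{-1}\sum_o\mathsf e(g_o\xi/\ell)\Big|\le\frac1{96}\quad\text{for all }\xi\ne0\text{ in }\mathbb Z_\ell.
$$

The method of conditional expectations finds them in polynomial time [23].

For every $q$, the Margulis–Gabber–Galil graph on $\mathbb Z_q^2$ is given by eight explicit permutations. Its nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8$ [21, Thm. 8.2]. A fixed power of it is an average $H$ of $\Delta_0$ permutations of $[D_0]$ with $\|H-U_0\|\le1/96$, where $U_0$ has all entries $1/D_0$.

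Let $Q$ be the permutation $(j,o)\mapsto(j+g_o,o)$. Let $H$ and $U_0$ act on the second coordinate, and put $P=HQH$. This is an average of $\Delta=\Delta_0^2$ permutations that commute with translations, and

$$
P=U_0QU_0+(H-U_0)QH+U_0Q(H-U_0).
$$

The choice of the $g_o$ gives $\|U_0QU_0-U\|\le1/96$. Each of the other two terms has norm at most $1/96$. ∎

The second lemma combines the standard averaging proof of the Hilbert cube lemma with the concentration of a Riesz product. We write $\mathbb E_j$ for the average over $\mathbb Z_\ell$.

**Lemma 6.** *There is an absolute constant $\varkappa\in[1/2,1)$, and for every $C_1$ there is $C_3$, such that the following holds. Let $d\ge1$ and $\log\ell\ge C_3d$. Let $\Lambda\subseteq\mathbb Z_\ell$ have density $\delta$ with $\delta^{2^d}\ge\ell^{-1/4}$. Let $Y\ge0$ satisfy $\mathbb E_jY=1$ and $\mathbb E_jY^2\le C_1^2$.*

*Then there are $\xi_0\in\mathbb Z_\ell$, $\chi\in\mathbb Z_\ell^d$ and $\Omega\subseteq\mathbb Z_\ell$ such that $\xi_0+\beta\cdot\chi\in\Lambda$ for all $\beta\in\{0,1\}^d$, and $\mathcal R(j)=\prod_n|1+\mathsf e(\chi_nj/\ell)|$ satisfies*

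$$
|\Omega|\le\varkappa^d\ell,\qquad\mathbb E_jY\mathcal R\ge\tfrac12,\qquad\mathbb E_jY\mathcal R\mathbf 1_{\Omega^c}\le4\varkappa^d\,\mathbb E_jY\mathcal R.
$$

*Proof.* Let $\phi(t)=|1+\mathsf e(t)|$. Then $\int_0^1\phi=4/\pi>1$, and $(\int_0^1\sqrt\phi)^2<\int_0^1\phi$ because $\phi$ is not constant. Fix real trigonometric polynomials with $0\le f_-\le\phi$ and $f_+\ge\sqrt\phi$ whose means $a_\pm$ satisfy

$$
a_-\ge1,\qquad\varkappa:=a_+/\sqrt{a_-}\in[1/2,1).
$$

They exist by uniform approximation. For $f_-$, multiply the polynomial $\phi^2$ by a nonnegative polynomial that approximates $1/(\phi+\epsilon)$ from below, with $\epsilon$ small. Let $Q$ bound the degrees of $f_\pm$, and let $C_4$ bound the $\ell_1$ norms of their coefficients.

Choose $\xi_0,\chi_1,\dots,\chi_d$ independently and uniformly. Put $\Lambda_0=\Lambda$ and $\Lambda_n=\Lambda_{n-1}\cap(\Lambda_{n-1}-\chi_n)$. Given $\Lambda_{n-1}$, the expected density of $\Lambda_n$ is the square of the density of $\Lambda_{n-1}$. By Jensen's inequality, all $2^d$ sums lie in $\Lambda$ with probability at least $\delta^{2^d}\ge\ell^{-1/4}$.

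Let $\mathcal Z$ be the set of $\zeta$ with $|\mathbb E_jY(j)\mathsf e(\zeta j/\ell)|\ge\ell^{-1/4}$. It contains 0, and Parseval's identity gives $|\mathcal Z|\le C_1^2\sqrt\ell$. For a nonzero integer vector $q\in[-Q,Q]^d$, the sum $q\cdot\chi$ takes any given value with probability at most $Q/\ell$. So the probability that some such sum lies in $\mathcal Z$ is at most

$$
(2Q+1)^dQC_1^2\ell^{-1/2}<\ell^{-1/4},
$$

if $C_3$ is large. We can therefore fix $\xi_0$ and $\chi$ so that all $2^d$ sums lie in $\Lambda$ and no such $q\cdot\chi$ lies in $\mathcal Z$.

Expand $F_\pm(j)=\prod_nf_\pm(\chi_nj/\ell)$ in characters. For large $C_3$ this gives

$$
\mathbb E_jF_+=a_+^d,\qquad|\mathbb E_jYF_\pm-a_\pm^d|\le C_4^d\ell^{-1/4}\le\tfrac12a_\pm^d.
$$

Since $F_-\le\mathcal R$, we get $\mathbb E_jY\mathcal R\ge a_-^d/2\ge1/2$.

Let $\Omega=\{j:\mathcal R(j)>a_-^d\}$. Since $\sqrt{\mathcal R}\le F_+$, Markov's inequality gives $|\Omega|/\ell\le a_+^d/a_-^{d/2}=\varkappa^d$. Finally,

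$$
\mathbb E_jY\mathcal R\mathbf 1_{\Omega^c}\le a_-^{d/2}\,\mathbb E_jYF_+\le2\varkappa^da_-^d\le4\varkappa^d\,\mathbb E_jY\mathcal R.\qquad∎
$$

**Lemma 7.** *Let $1\le T\le M/8$ be an integer. Put $M'=\lfloor3M/2\rfloor$ and $b=\lfloor M/(4T)\rfloor$, so that $M'/b\le12T$. For every $\theta$, the sequence $\mathsf e(n\theta)$, $n\in[M]$, is uniformly within $2^{-T}M'$ of a combination of those $\mathsf e(nu/M')$ for which $u/M'$ is within $1/b$ of $\theta$ modulo 1.*

*Proof.* Take the indicator of $M+T(b-1)$ consecutive integers, and convolve it $T$ times with the uniform distribution on $b$ consecutive integers. After a translation, the result $\psi$ equals 1 on $[M]$ and is supported on at most $M'$ consecutive integers. Its transform $\hat\psi(t)=\sum_n\psi(n)\mathsf e(-nt)$ satisfies

$$
|\hat\psi(t)|\le M'\big(2b\operatorname{dist}(t,\mathbb Z)\big)^{-T}.
$$

For $n\in[M]$, DFT inversion gives

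$$
\mathsf e(n\theta)=\frac1{M'}\sum_{u\in[M']}\hat\psi\Big(\frac u{M'}-\theta\Big)\mathsf e\Big(\frac{nu}{M'}\Big).
$$

Each term with $u/M'$ farther than $1/b$ from $\theta$ has modulus at most $2^{-T}$. ∎
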